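# Effective resistances determine the expected supremum of Lipschitz empirical processes up to a sharp factor $\sqrt{\log^* n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a probability measure with a finite first moment on a Polish metric space. We determine, up to a factor $C\sqrt{\log^* n}$, the expected supremum of its empirical process over the 1-Lipschitz functions, that is, the expected Wasserstein-1 distance between $P$ and the empirical measure of $n$ observations. The constant $C$ is universal, and $\log^* n$ is the number of logarithms needed to bring $n$ down to one. The formula combines a discretization error with the least mean effective resistance of an electrical network of given cost. It covers Hölder classes of smoothness $\alpha\le1$ in every dimension. We also construct finite metric spaces on which the factor $\sqrt{\log^* n}$ is attained.

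## 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent observations with law $P$. Schreuder (2020) bounds the expected supremum of $P_nf-Pf$ over an $\alpha$-Hölder ball on a bounded convex subset of $\mathbb R^d$ by a multiple of $n^{-(\alpha/d)\wedge(1/2)}$, with an extra $\log n$ when $\alpha=d/2$; see also Dudley (1969) and Kloeckner (2020). This bound is the same for all $P$. Our question is what the expected supremum is for a *given* $P$ and a *given* $n$, in the range $\alpha\le 1$. For Lipschitz functions on the line, Bobkov and Ledoux (2019) answer it up to universal constants.

Beyond the line, two methods are in common use. The first counts balls or cells at every scale and adds the contributions (Boissard and Le Gouic, 2014; Fournier and Guillin, 2015; Weed and Bach, 2019). It is very general, but it misses cancellations between scales. For Lipschitz functions and the uniform law on the square it gives $n^{-1/2}\log n$, while the true order is $n^{-1/2}\sqrt{\log n}$ (Ajtai, Komlós and Tusnády, 1984).

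The second method, linearization, replaces the Lipschitz ball by the ball of a Dirichlet form (Talagrand, 2021; Caglioti et al., 2014; Ambrosio, Stra and Trevisan, 2019; Bobkov and Ledoux, 2021). It gives the correct order on the square, where even the limiting constant is now known to exist (Armegioiu et al., 2026, on the torus; Huang et al., 2026). The matching lower bounds, however, use the geometry of the plane.

We show that linearization, with the best Dirichlet form, loses at most a factor $C\sqrt{\log^*n}$ for every distribution with a finite first moment on every Polish metric space. No doubling, density or curvature assumption is made. We also show that some finite metric spaces incur this loss. For scale, $\log^*n\le5$ when $n\le2^{65536}$. Generic chaining describes Gaussian suprema up to constants, but through partitions of the function class. The formula here involves only networks on the sample space, and we know of no earlier one of this kind with comparable accuracy and generality.

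Section 2 introduces the metrics and the networks. Section 3 collects two standard tools. The main result is in Section 4 and two extensions are in Section 5. The main proofs are in the appendix.

### Notations

The letters $c,C$ denote positive universal constants that may change from line to line. We let $\log^*n$ be the least $j\ge1$ such that the $j$-fold iterate of $\log_2$ at $n$ is at most $1$. The Euclidean norm is $|\cdot|$. For a finitely supported probability $Q$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$, and $L_0^2(Q)$ is the subspace of centered functions. A dyadic number is an element of $2^{\mathbb Z}$.

## 2. A primer on Hölder metrics and electrical networks

### 2.1. Hölder classes and integral probability metrics

Let $(\mathcal X,\rho)$ be a Polish metric space. For probabilities with finite first moments, set
$$W(P,Q)=\sup_{f\text{ 1-Lipschitz}}|Pf-Qf|,\qquad \Delta_n(P)=\mathbb E\,W(P_n,P).$$
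Sampling from an optimal coupling of $P$ and $Q$ gives
$$|\Delta_n(P)-\Delta_n(Q)|\le2W(P,Q).\tag{1}$$

For $0<\alpha\le1$, let $\mathcal H^\alpha$ be the set of functions on $\mathbb R^d$ with
$$\|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^\alpha}\le1 .$$
For the metric $\rho(x,y)=|x-y|^\alpha\wedge1$, we have
$$\tfrac23W(P,Q)\le\sup_{f\in\mathcal H^\alpha}|Pf-Qf|\le2W(P,Q).\tag{2}$$
Results on general metric spaces therefore apply to these classes, with constants free of $d$ and $\alpha$.

### 2.2. Electrical networks

Let $V\subset\mathcal X$ be finite. An *edge* $e$ is a pair of distinct points of $V$, with a fixed orientation. Its length is $\rho_e$, and $\nabla_ef$ is the increment of $f$ along it. A *network* assigns a conductance $w_e>0$ to every edge, and
$$\operatorname{cost}(w)=\sum_ew_e\rho_e^2 .$$

Let $\ell$ be a linear form on $\mathbb R^V$ vanishing on constants. A *flow* $v=(v_e)$ *routes* $\ell$ if $\ell(f)=\sum_ev_e\nabla_ef$ for all $f$. Kantorovich duality and Thomson's principle read
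$$\|\ell\|_*:=\max_{f\text{ 1-Lipschitz}}\ell(f)=\min_v\sum_e\rho_e|v_e|,\qquad
\|\ell\|_w^2:=\max_{\sum w_e(\nabla_ef)^2\le1}\ell(f)^2=\min_v\sum_e\frac{v_e^2}{w_e},$$
where $v$ routes $\ell$. The effective resistance is $R_w(x,y)=\|\delta_x-\delta_y\|_w^2$.

**Definition 1.** For a probability $Q$ with finite support $V$, put
$$K_Q(w)=\frac12\iint R_w(x,y)\,dQ(x)\,dQ(y),\qquad \Phi(Q)=\inf_w\sqrt{\operatorname{cost}(w)\,K_Q(w)},$$
with $\Phi(Q)=0$ for a point mass.

Define $L$ on $L^2(Q)$ by $\langle f,Lf\rangle=\sum w_e(\nabla_ef)^2$, and let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. Expanding $R_w$ in eigenfunctions gives $K_Q(w)=\sum_{j\ge1}1/\lambda_j$.

Minimizing total effective resistance is a convex problem, studied by Ghosh, Boyd and Saberi (2008). We use the following form of its duality.

**Lemma 1.** *For linear forms $\ell_1,\dots,\ell_k$ vanishing on constants,*
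$$\inf_w\Big(\operatorname{cost}(w)\sum_j\|\ell_j\|_w^2\Big)^{1/2}
=\min_{v^1,\dots,v^k}\sum_e\rho_e\Big(\sum_j(v_e^j)^2\Big)^{1/2}
=\max_F\sum_j\ell_j(F_j),$$
*where $v^j$ routes $\ell_j$ and $F:V\to\mathbb R^k$ is 1-Lipschitz.*

*Proof.* Insert Thomson's principle on the left and minimize over $w$ by Cauchy–Schwarz. This gives the middle term. That term is a quotient norm of $(\ell_j)_j$, and its dual norm at $F$ is $\max_e|\nabla_eF|/\rho_e$. ∎

We identify $\xi\in L^2_0(Q)$ with the form $\langle\xi,\cdot\rangle$. For an orthonormal basis $(\ell_j)$ of $L_0^2(Q)$, the common value in Lemma 1 is $\Phi(Q)$.

## 3. Empirical processes, Gaussian averages and linearization

Let $Q$ be finitely supported, and let $\xi$ be a standard Gaussian vector of $L_0^2(Q)$. Put $G(Q)=\mathbb E\|\xi\|_*$.

**Lemma 2 (Linearization).** *We have $G(Q)\le\Phi(Q)$ and $\sqrt n\,\Delta_n(Q)\le\Phi(Q)$.*

*Proof.* For every network, $\|\cdot\|_*\le\sqrt{\operatorname{cost}(w)}\,\|\cdot\|_w$. Both $\xi$ and $\sqrt n(dQ_n/dQ-1)$ have identity covariance on $L^2_0(Q)$. For both, the mean of $\|\cdot\|_w^2$ is therefore $K_Q(w)$. ∎

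**Lemma 3 (Poissonization).** *If $Q=n^{-1}\sum_{i\le n}\delta_{x_i}$, then $G(Q)\le C\sqrt n\,\Delta_n(Q)$.*

*Proof.* We have $\sqrt n\,G(Q)=\mathbb E\|\sum g_i(\delta_{x_i}-Q)\|_*$ with independent standard Gaussian $g_i$. Let $N_i,N_i'$ be independent Poisson variables of mean one. Then $\mathbb P(|g_i|>s)\le C\,\mathbb P(|N_i-N_i'|>s)$ for all $s>0$. For independent symmetric multipliers, such a domination of tails implies domination of expected norms (Ledoux and Talagrand, 1991, Lemma 4.6). Hence
$$\sqrt n\,G(Q)\le C\,\mathbb E\Big\|\sum N_i(\delta_{x_i}-Q)\Big\|_*=C\,\mathbb E\,a_N,$$
where $a_k=k\Delta_k(Q)$ and $N$ is Poisson with mean $n$. The sequence $(a_k)$ is nondecreasing and subadditive. So $a_k\le(1+k/n)a_n$ and $\mathbb Ea_N\le2a_n$. ∎

## 4. Main result

Define
$$\Psi_n(P)=\inf\Big\{W(P,Q)+\frac{\Phi(Q)}{\sqrt n}\;:\;Q\text{ a finitely supported probability on }\mathcal X\Big\}.$$

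**Theorem 1.** *For every Polish metric space, every probability $P$ on it with a finite first moment, and every $n\ge1$,*
$$\frac{c\,\Psi_n(P)}{\sqrt{\log^*n}}\;\le\;\mathbb E\Big[\sup_{f\text{ 1-Lipschitz}}|P_nf-Pf|\Big]\;\le\;2\,\Psi_n(P).$$

By (2), the same bounds hold for $\mathcal H^\alpha$, with other universal constants, for all $0<\alpha\le1$, all $d$ and all probabilities on $\mathbb R^d$. The proof also shows that the infimum can be replaced by its value at a best $W$-approximation of $P$ of the form $n^{-1}\sum_{i\le n}\delta_{x_i}$, when one exists.

**Theorem 2.** *For every $n\geq 1$ there are a finite metric space and a probability $P$ on it such that*
$$0<\Delta_n(P)\le\frac{C\,\Psi_n(P)}{\sqrt{\log^*n}}.$$

Theorem 1 rests on a statement about networks in which no metric appears.

**Proposition 1.** *Let $Q$ have support $V$ with $2\le|V|\le n$, and let $w$ be a network. There is a random function $f:V\to\mathbb R$, defined jointly with a standard Gaussian vector $\xi$ of $L_0^2(Q)$, such that*
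$$\mathbb E\langle\xi,f\rangle\ge c\,K_Q(w),\qquad\sum_ew_e\,\operatorname{ess\,sup}|\nabla_ef|^2\le C\,K_Q(w)\log^*n .$$

With expectations in place of essential suprema, $f=L^{-1}\xi$ would do. Truncating this function by a union bound gives $\log n$ in place of $\log^*n$.

To do better, we add bumps with random signs and skip a bump when the accumulated gradient is too large, as Ajtai, Komlós and Tusnády do. In the plane this works because a gradient has two coordinates. We show that in an arbitrary network, on suitable nested cells, only $O(\log^*n)$ coordinates need to be watched. The key is a determinant inequality for harmonic functions (Lemma 5). Counting harmonic functions through Gram determinants is an idea from the work of Colding and Minicozzi (1997) and Kleiner (2010). Their growth and Poincaré hypotheses are replaced here by the choice of the cells.

## 5. Some extensions

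Let $v(\xi)$ be any measurable flow routing $\xi$, with finite mean loads $m_e=\mathbb E|v_e(\xi)|$. Proposition 1 and Cauchy–Schwarz give, for every network,
$$K_Q(w)\le C\log^*n\sum_e\frac{m_e^2}{w_e}.\tag{3}$$
It follows that linear routing is nearly optimal on all edges at once.

**Theorem 3.** *Let $Q$ have at most $n$ atoms, and let $v(\xi)$ and $m_e$ be as above. There is a flow $\bar v(\xi)$, linear in $\xi$ and routing $\xi$, such that $\mathbb E\,\bar v_e(\xi)^2\le C\,m_e^2\log^*n$ for every $e$.*

*Proof.* The vectors that dominate $(\mathbb E\bar v_e^2)_e$ coordinatewise, for some linear routing $\bar v$, form a closed convex set. By Thomson's principle, the minimum of $\sum y_e/w_e$ over this set is $K_Q(w)$. By (3), no linear form with positive coefficients strictly separates $(Cm_e^2\log^*n)_e$ from it. By continuity, neither does one with nonnegative coefficients. The point therefore belongs to the set. ∎

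Next, let $Q$ be a probability with at most $n$ atoms in a Euclidean space of any dimension, with covariance $\Sigma$. Taking linear contractions $F$ in Lemma 1 gives $\Phi(Q)\ge\operatorname{tr}\Sigma^{1/2}$. Inequality (4) below then yields
$$G(Q)\ge c\,\operatorname{tr}(\Sigma^{1/2})\big/\sqrt{\log^*n}.$$
Linear test functions give at most $(\operatorname{tr}\Sigma)^{1/2}$.

We do not treat smoothness $\alpha>1$. We also do not decide whether the factor $\sqrt{\log^*n}$ is needed in a fixed Euclidean dimension.

## References

- Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.
- Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.
- Armegioiu, V., Goldman, M., Grotto, F. and Trevisan, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
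- Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* 62.
- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.
- Bobkov, S. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31.
- Boissard, E. and Le Gouic, T. (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.* 50.
- Caglioti, E., Lucibello, C., Parisi, G. and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E* 90.
- Colding, T. and Minicozzi, W. (1997). Harmonic functions on manifolds. *Ann. of Math.* 146.
- Dudley, R. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
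- Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- Ghosh, A., Boyd, S. and Saberi, A. (2008). Minimizing effective resistance of a graph. *SIAM Rev.* 50.
- Huang, W., Wang, R., Wu, Y. and Meng, D. (2026). Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions. arXiv:2610.21070.
- Kleiner, B. (2010). A new proof of Gromov's theorem on groups of polynomial growth. *J. Amer. Math. Soc.* 23.
- Kloeckner, B. (2020). Empirical measures: regularity is a counter-curse to dimensionality. *ESAIM Probab. Stat.* 24.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lee, J., Oveis Gharan, S. and Trevisan, L. (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61.
- Schreuder, N. (2020). Bounding the expectation of the supremum of empirical processes indexed by Hölder classes. arXiv:2003.13530.
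- Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.
- Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.

## 6. Appendix: proofs

Section 6.1 deduces Theorem 1 from Proposition 1. Sections 6.2–6.4 prove the proposition, and Section 6.5 proves Theorem 2.

### 6.1. Proof of Theorem 1

The upper bound follows from (1) and Lemma 2.

Let $Q$ have at most $n$ atoms, and let $v(\xi)$ be an optimal flow for $\|\xi\|_*$, so that $G(Q)=\sum m_e\rho_e$. Take $w_e=(m_e+\varepsilon)/\rho_e$. Then (3) gives $K_Q(w)\le CG(Q)\log^*n$, and $\operatorname{cost}(w)\to G(Q)$ as $\varepsilon\to0$. Hence
$$\Phi(Q)\le C\sqrt{\log^*n}\;G(Q).\tag{4}$$

Now take $Q=n^{-1}\sum\delta_{x_i}$ with $W(P,Q)\le\Delta_n(P)$; some realization of $P_n$ qualifies. By (1), $\Delta_n(Q)\le3\Delta_n(P)$. Lemma 3 and (4) give $\Phi(Q)/\sqrt n\le C\sqrt{\log^*n}\,\Delta_n(P)$, which proves the lower bound. ∎

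### 6.2. Proof of Proposition 1: construction of the cells

Write $K=K_Q(w)$. Replace each edge $e$ by an oriented interval of length $1/w_e$, and call the resulting connected metric graph $\mathsf M$. All functions on $\mathsf M$ below are Lipschitz and piecewise smooth. Integrals with no stated measure are taken with respect to length. Put $\mathcal E(f,g)=\int f'g'$ and $\mathcal E(f)=\mathcal E(f,f)$. We have $w_e(\nabla_ef)^2\le\int_ef'^2$, with equality when $f$ is affine on $e$. The measure $Q$ stays on the vertices.

**Step 1: bumps.** A *bump of time $t$* is a piecewise affine $\varphi:\mathsf M\to[0,1]$ such that
$$p:=Q(\varphi=1)>0,\qquad Q(\varphi>0)+t\,\mathcal E(\varphi)\le C_0\,p,$$
where $C_0$ is a universal constant fixed by the argument below. The *weight* of a family of bumps is the sum of their times. Let $\mathcal T$ be the set of dyadic numbers in $[K/(4n),1/\lambda_1]$.

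We construct a family of weight at least $cK$, with times in $\mathcal T$, in which bumps of equal time have disjoint positivity sets. The argument is a heat-kernel localization in the spirit of Arora, Barak and Steurer (2015) and Lee, Oveis Gharan and Trevisan (2014).

Fix $t$. Let $k_t(z,x)$ be the density of $e^{-tL}$ with respect to $Q$, extended affinely in $x$ along edges. Put
$$h(z)=\|k_t(z,\cdot)\|^2,\qquad g_z=h(z)^{-1/2}\big(k_t(z,\cdot)-h(z)/4\big)_+ .$$
Since $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, we have $1/2\le\|g_z\|^2\le1$.

Let $(z_i)$ be a Poisson process of intensity $h\,dQ$, and set $\psi_i=(g_{z_i}-\max_{j\ne i}g_{z_j})_+$, an empty maximum being zero. These functions have disjoint positivity sets. For each $x$, the number of $i$ with $g_{z_i}(x)>0$ is Poisson with mean at most $4\int k_t(z,x)\,dQ(z)=4$. Mecke's formula gives
$$\mathbb E\sum_i\|\psi_i\|^2\ge\tfrac12e^{-4}\operatorname{tr}e^{-2tL},\qquad
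\mathbb E\sum_i\mathcal E(\psi_i)\le2\,\mathbb E\sum_i\mathcal E(g_{z_i})\le2\operatorname{tr}(Le^{-2tL}).$$
For $A>0$, the number $N_t$ of indices with $t\mathcal E(\psi_i)<A\|\psi_i\|^2$ is at least $\sum_i(\|\psi_i\|^2-t\mathcal E(\psi_i)/A)$. The terms $1/\lambda_j<K/(2n)$ contribute at most $K/2$ to $K$. Hence
$$\sum_{t\in\mathcal T}t\operatorname{tr}e^{-2tL}\ge cK,\qquad\text{while}\qquad\sum_{t\in\mathcal T}t^2\operatorname{tr}(Le^{-2tL})\le CK .$$
For a large universal $A$, some realization therefore has $\sum_ttN_t\ge cK$.

For each function $\psi$ counted by $N_t$, consider Maz'ya's truncations $\varphi_j=1\wedge(2^{-j}\psi-1)_+$, $j\in\mathbb Z$. They satisfy
$$\sum_j4^j\big[Q(\varphi_j>0)+t\mathcal E(\varphi_j)\big]\le C\|\psi\|^2\le C\sum_j4^jQ(\varphi_j=1).$$
So one of them is a bump.

Every time is at most $K$, so after deleting bumps we may assume that the weight lies in $[cK,2K]$. Index the bumps by $a$, with times $t_a$, sets $Z_a=V\cap\{\varphi_a=1\}$ and masses $p_a=Q(Z_a)$. The *amplitude* $\sigma_a$ is the dyadic number with
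$$t_a/2<\sigma_a\sqrt{p_a}\le t_a .$$

**Step 2: an auxiliary form for each amplitude.** For a nonnegative measure $\kappa$ on $V$, let $\Gamma_\kappa$ be the Green kernel of the form
$$\mathcal E(v)+\lambda_1\|v\|^2+\int v^2d\kappa .$$
For dyadic $\sigma$, let $\kappa_\sigma$ minimize $\int\Gamma_\kappa(z,z)\,dQ(z)+\sigma^2\kappa(V)$, and call the minimum $I(\sigma)$. Taking $\kappa=0$ shows that $I(\sigma)\le2K$. Also $I(\sigma/2)\le I(\sigma)-\frac34\sigma^2\kappa_\sigma(V)$. Summing gives
$$\sum_\sigma\sigma^2\kappa_\sigma(V)\le3K.\tag{5}$$

Write $\mathcal E_\sigma$ and $\Gamma_\sigma$ for the form and kernel associated with $\kappa_\sigma$. The derivative of $\int\Gamma_\kappa(z,z)\,dQ(z)$ with respect to $\kappa(\{x\})$ is $-\|\Gamma_\kappa(x,\cdot)\|^2$. Minimality therefore gives
$$\|\Gamma_\sigma(x,\cdot)\|\le\sigma\tag{6}$$
for $x\in V$, and then for all $x\in\mathsf M$ by affine interpolation. In particular, for $Y\subset V$, the operator $\mathbf 1_Y\Gamma_\sigma\mathbf 1_Y$ on $L^2(Q)$ has Hilbert–Schmidt norm at most $\sigma\sqrt{Q(Y)}$. Consequently
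$$\int_Yv^2\,dQ\le\sigma\sqrt{Q(Y)}\;\mathcal E_\sigma(v)\quad\text{for all }v.\tag{7}$$

**Step 3: separating bumps of equal amplitude.** Keep only the heaviest residue class of $\log_2t_a$ modulo a large universal integer $m_0$. Write $b\prec a$ if $\sigma_b=\sigma_a$ and $t_b<t_a$, and put
$$\hat\varphi_a=(2\varphi_a-1)_+\wedge\Big(1-2\max_{b\prec a}\varphi_b\Big)_+ .$$
For a given amplitude these functions have disjoint positivity sets, and $\sum\mathcal E(\hat\varphi_a)\le4\sum\mathcal E(\varphi_a)$.

Delete $a$ if the sets $\{\varphi_b>0\}$, $b\prec a$, cover more than half of the mass of $Z_a$. Since $t_a\le4\sigma_a^2p_a/t_a$, the deleted weight is at most
$$8\sum_b\sum_{a\succ b}\frac{\sigma_b^2}{t_a}\,Q(Z_a\cap\{\varphi_b>0\})\le C2^{-m_0}\sum_bt_b .$$
Here we used that the $Z_a$ of a given time are disjoint. Choose $m_0$ so that at most half of the weight is lost.

By (5) and $\lambda_1t_a\le1$, we have $\sum_a\sigma_a^2\mathcal E_{\sigma_a}(\hat\varphi_a)\le CK$. Markov's inequality then leaves a family of weight at least $cK$ in which
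$$\int_{Z_a}\hat\varphi_a^2\,dQ\ge p_a/2,\qquad\mathcal E_{\sigma_a}(\hat\varphi_a)\le Cp_a/t_a.\tag{8}$$

**Step 4: potentials.** Let $\delta$ be a small dyadic number, fixed below. Keep the heaviest residue class of $\log_2\sigma_a$ modulo $3\log_2(1/\delta)$. The amplitudes are now of the form $\sigma_*\delta^{3k}$, and we call $k$ the *level*.

By induction on the level, we either delete $a$ or construct a connected open set $U_a\subset\{\hat\varphi_a>0\}$, a set $Y_a\subset V$ and a piecewise affine function $\phi_a$ vanishing outside $U_a$. They will satisfy
$$0\le\phi_a\le\gamma,\quad\phi_a\ge1\text{ on }Y_a,\quad\frac{t_a}\gamma\le\sigma_a\sqrt{Q(Y_a)}\le t_a,\quad\sigma_a^2\mathcal E(\phi_a)\le\gamma^2t_a,\tag{9}$$
$$\mathcal E_{\sigma_a}(\phi_a,v)=\frac\gamma{t_a}\int_{Y_a}v\,dQ\quad\text{whenever }v=0\text{ outside }U_a.\tag{10}$$
Here $\gamma\ge1$ is universal and *does not depend on $\delta$*.

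Let $\Theta_j$ be the sum of the $\phi_b$ constructed at level $j$. At level $k$, put $H_j=\delta^{-2(k-j)}\Theta_j$ for the nonempty levels $j<k$. Delete $a$ if
$$\sigma_a^2\sum_j\int_{\{\hat\varphi_a>0\}}H_j'^2>t_a .$$
By (9), the weight deleted over all levels is at most a fraction $\gamma^2\sum_{i\ge1}\delta^{2i}$ of the total.

Consider a surviving $a$, and drop it from the notation. Let $\zeta(s)=\cos(\pi s/2)\mathbf 1_{|s|<1}$. For integer vectors $\iota$, let $\eta_\iota=\prod_j\zeta(H_j-\iota_j)$. Then $\sum_\iota\eta_\iota^2=1$, and the usual localization identity gives
$$\sum_\iota\mathcal E_\sigma(\hat\varphi\eta_\iota)=\mathcal E_\sigma(\hat\varphi)+\frac{\pi^2}4\sum_j\int\hat\varphi^2H_j'^2\le Cp/t .$$
By (8), there are an $\iota$ and a connected component $U$ of $\{\hat\varphi\eta_\iota>0\}$ such that $v=\hat\varphi\eta_\iota\mathbf 1_U$ satisfies $\int_Zv^2dQ\ge c_1t\,\mathcal E_\sigma(v)>0$. The constant $c_1\le1$ is universal. By construction,
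$$\operatorname{osc}_U\Theta_j\le2\delta^{2(k-j)}\qquad(j<k).\tag{11}$$

Let $\Gamma$ be the Green kernel of $\mathcal E_\sigma$ on functions vanishing outside $U$. By the maximum principle, $0\le\Gamma\le\Gamma_\sigma$. The top eigenvalue $\mu$ of $\mathbf 1_Z\Gamma\mathbf 1_Z$ is at least $c_1t$. By (6), a nonnegative unit eigenvector for $\mu$ is bounded by $\sigma/\mu$. Hence
$$\langle\mathbf 1_Z,\Gamma\mathbf 1_Z\rangle\ge\mu^3/\sigma^2\ge c_1^3\,tp .$$
Choose $Y\subset Z$ maximizing $\langle\mathbf 1_Y,\Gamma\mathbf 1_Y\rangle-\frac12c_1^3t\,Q(Y)$. The maximum is positive, so $Y\ne\emptyset$. Comparing $Y$ with $Y\setminus\{z\}$ shows that $\Gamma\mathbf 1_Y\ge c_1^3t/4$ on $Y$.

Set $\gamma=4/c_1^3$ and $\phi=\gamma t^{-1}\Gamma\mathbf 1_Y$. Then (10) holds and $\phi\ge1$ on $Y$. By (6), $\phi\le\gamma\sigma\sqrt{Q(Y)}/t\le\gamma$. Together with (10) for $v=\phi$, this proves (9).

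Now fix $\delta$ as the largest dyadic number not exceeding $1/(200\gamma)$. The remaining weight is at least $cK$.

**Step 5: nesting.** Choose $\theta$ uniformly in $[1/4,1/2]$. Delete $a$, of level $k$, if $\theta$ is within $\delta^{k-j}$ of $\Theta_j(U_a)$ for some $j<k$. By (11), this has probability at most $32\delta\le1/2$. Fix $\theta$ so that at least half of the weight survives.

Call the surviving indices *cells*, and put $\Omega_a=\{\phi_a>\theta\}$. There are at most $Cn\log(2n)$ cells, and $cK\le\sum t_a\le2K$. The sets $U_a$ are disjoint for cells of equal time, and also for cells of equal level.

Suppose that the level of $a$ exceeds that of $b$ by $i\ge1$. Since $U_a$ is connected, either $U_a\cap\Omega_b=\emptyset$, or
$$U_a\subset\Omega_b,\qquad\inf_{U_a}\phi_b-\theta\ge\delta^i,\qquad\operatorname{osc}_{U_a}\phi_b\le2\delta^{2i}.\tag{12}$$
In the second case we call $b$ an ancestor of $a$. This makes the cells a forest. The children of a cell have disjoint sets $\Omega_a$.

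### 6.3. Proof of Proposition 1: the determinant inequality

Put $m=\lceil16\gamma^2\rceil$.

**Lemma 4.** *Let $a$ be a cell, and let $u=(\phi_a-s)_+$ with $0\le s\le1/2$. For all $g$ in a linear space of functions of codimension at most $m$,*
$$\mathcal E_{\sigma_a}(ug)\le2\int u^2g'^2,\qquad\int g^2u'^2\le6\int u^2g'^2 .$$

*Proof.* Drop the index $a$. We have $\mathcal E(ug)=\int u^2g'^2+\mathcal E(\phi,ug^2)$. Use $u\le\phi$, then (10), and then $u\ge1/2$ on $Y$:
$$\mathcal E_\sigma(ug)\le\int u^2g'^2+\mathcal E_\sigma(\phi,ug^2)\le\int u^2g'^2+\frac{2\gamma}t\int_Y(ug)^2dQ .$$
The operator $\mathbf 1_Y\Gamma_\sigma\mathbf 1_Y$ has Hilbert–Schmidt norm at most $t$. So at most $m$ of its eigenvalues exceed $t/(4\gamma)$. If $ug$ is orthogonal to the corresponding eigenvectors, the last term is at most $\frac12\mathcal E_\sigma(ug)$. This proves the first inequality. The second follows from $gu'=(ug)'-ug'$. ∎

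A function $g$ is *harmonic* in an open set if $\mathcal E(g,v)=0$ for all $v$ vanishing outside that set. A child $a$ of $b$ is *inner* if $\inf_{U_a}\phi_b-\theta\ge1/5$, and *outer* otherwise. For a vector-valued function $g$, write
$$M_g(S)=\int_Sg'g'^{\mathsf T}.$$

**Lemma 5.** *There are universal $r\in\mathbb N$ and $q\in(0,1)$ such that, for every cell $b$ and every $g:\mathsf M\to\mathbb R^r$ harmonic in $\Omega_b$,*
$$q^{-1}\sum_{a\text{ inner}}\det M_g(\Omega_a)^{1/r}+\sum_{a\text{ outer}}\det M_g(\Omega_a)^{1/r}\le\det M_g(\Omega_b)^{1/r},$$
*where $a$ ranges over the children of $b$.*

*Proof.* Let $u=(\phi_b-\theta)_+$, $u_a=\inf_{U_a}u$, $M_a=M_g(\Omega_a)$ and $\Omega^0=\Omega_b\setminus\bigcup_a\Omega_a$. By (12), $u\le2u_a$ on $U_a$. Put
$$A=\int u^2|g'|^2,\qquad B=m\sum_au_a^2\|M_a\|_{\rm op}+\int_{\Omega^0}u^2|g'|^2 .$$
We first prove that $A\le400B$, whatever the value of $r$.

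By Lemma 4, there is an orthogonal projection $\Pi$ of $\mathbb R^r$, of rank at most $m$, such that $h=(I-\Pi)g$ satisfies
$$\int|h|^2u'^2\le6A_h,\qquad\text{where }A_h=\int u^2|h'|^2 .$$
Also $A-A_h=\int u^2|\Pi g'|^2\le4B$.

For each child, Lemma 4 with $s=0$ gives an orthogonal projection $\Pi_a$, of rank at most $m$, such that $h_a=(I-\Pi_a)h$ satisfies
$$\mathcal E_{\sigma_a}(\phi_ah_a)\le2\gamma^2\int_{U_a}|h'|^2.\tag{13}$$

Let $i$ be the difference between the levels of $a$ and $b$, and let $\omega=2\delta^{2i}$. For $v$ vanishing outside $U_a$, apply (10) for $b$ to the nonnegative function $(u-u_a)v^2$. This gives
$$\int v^2u'^2\le\frac{\gamma\omega}{t_b}\int_{Y_b}v^2dQ+2\omega\Big(\int v^2u'^2\Big)^{1/2}\mathcal E(v)^{1/2}.$$
By (7) and (9), $\int_{Y_b}v^2dQ\le\delta^{3i}t_b\,\mathcal E_{\sigma_a}(v)$. Therefore, using $u_a\ge\delta^i$,
$$\int v^2u'^2\le(2\gamma\omega\delta^{3i}+4\omega^2)\,\mathcal E_{\sigma_a}(v)\le20\,\delta^{2i}u_a^2\,\mathcal E_{\sigma_a}(v).$$
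Apply this to the coordinates of $\phi_ah_a$, and use (13). Since $\phi_a\ge1/4$ on $\Omega_a$, and the $U_a$ of a given level are disjoint,
$$\sum_a\int_{\Omega_a}|h_a|^2u'^2\le640\gamma^2\sum_{i\ge1}\delta^{2i}A_h\le A_h/16.\tag{14}$$

Testing the harmonicity of $h$ against $u^2h$ gives $A_h=-2\int uu'\,h\cdot h'$. On $\Omega_a$, write $h\cdot h'=h\cdot\Pi_ah'+h_a\cdot h'$. Note that
$$\int_{\Omega^0}u^2|h'|^2+\sum_a\int_{\Omega_a}u^2|\Pi_ah'|^2\le4B .$$
Cauchy–Schwarz and (14) now give $A_h\le2\sqrt{6A_h}\sqrt{4B}+A_h/2$. So $A_h\le384B$, and $A\le400B$.

We turn to determinants. If $M_g(\Omega_b)$ is singular, so is every $M_a$. Otherwise, change coordinates so that $M_g(\Omega_b)=I$. Put $D_a=r\det M_a^{1/r}\le\operatorname{tr}M_a$. Then
$$r-\sum_aD_a=\sum_a(\operatorname{tr}M_a-D_a)+\int_{\Omega^0}|g'|^2 .$$
The arithmetic–geometric mean inequality, with the top eigenvalue halved, gives $2^{-1/r}D_a\le\operatorname{tr}M_a-\frac12\|M_a\|_{\rm op}$. Hence $\|M_a\|_{\rm op}\le2(\operatorname{tr}M_a-D_a)+2D_a/r$. It follows that
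$$\sum_au_a^2D_a\le A\le800m\gamma^2\Big(r-\sum_aD_a\Big)+\frac{800m}r\sum_au_a^2D_a .$$
With $r=1600m$ this becomes $\sum_a\big(1+u_a^2/(r\gamma^2)\big)D_a\le r$. The lemma follows with $q^{-1}=1+1/(25r\gamma^2)$. ∎

Let $S_b$ be $\Omega_b$ with the sets $\Omega_a$ of its outer children removed. Call an ancestor $b$ of $a$ *active* if the descent from $b$ to $a$ begins with an inner child. Let $\pi(a)$ be the nearest active ancestor, if there is one. The active ancestors of $a$ are then $\pi(a),\pi^2(a),\dots$. Cells with the same number of active ancestors have disjoint sets $S_a$.

For a positive semidefinite matrix $M$, let $\tau(M)$ be the sum of its eigenvalues other than the $r$ largest.

**Lemma 6.** *Let $g:\mathsf M\to\mathbb R^N$, with $N$ arbitrary, be harmonic in $\Omega_{b'}$ for each child $b'$ of $b$. For every integer $s\ge0$,*
$$\sum_{a:\ \pi^{s+1}(a)=b}\tau(M_g(S_a))\le Cq^s\int_{S_b}|g'|^2 .$$

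*Proof.* Let $h$ be $\mathbb R^r$-valued and harmonic in $\Omega_{b'}$. Consider the cells $a$, equal to or below $b'$, that are reached from $b'$ with exactly $s$ inner steps. We claim that
$$\sum_a\det M_h(S_a)^{1/r}\le q^s\det M_h(\Omega_{b'})^{1/r}.\tag{15}$$
This follows by induction from the leaves. For $s\ge1$ the induction step is Lemma 5. For $s=0$ it is the superadditivity of $\det^{1/r}$, applied to $S_{b'}$ and the outer children.

Take $h=\mathsf W^{\mathsf T}g$, where $\mathsf W$ is an $N\times r$ standard Gaussian matrix. For every positive semidefinite $M$,
$$c\,\tau(M)\le\mathbb E\det(\mathsf W^{\mathsf T}M\mathsf W)^{1/r}\le\operatorname{tr}M .$$
The upper bound is the arithmetic–geometric mean inequality. For the lower bound, the determinant is the product of the squared distances from each column of $M^{1/2}\mathsf W$ to the span of the preceding ones. Given those columns, each factor has the form $\sum\nu_jg_j^2$, with standard Gaussian $g_j$, $\nu_j\geq 0$ and $\sum\nu_j\ge\tau(M)$. By concavity, its expected logarithm is at least $\log\tau(M)+\mathbb E\log g_1^2$. Jensen's inequality gives the bound.

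Now average (15) over $\mathsf W$ and sum over the inner children $b'$ of $b$. ∎

### 6.4. Proof of Proposition 1: the random function

Start from $(\phi_b-\theta-1/4)_+$. In the set $\Omega_a$ of each child of $b$, replace it by the harmonic function with the same boundary values. (If $\Omega_a=\mathsf M$, use a constant between its extreme values.) Call the result $\psi_b$. By (9), (12) and the maximum and Dirichlet principles,
$$\psi_b=0\text{ outside }S_b,\qquad\psi_b\ge1/5\text{ on }Y_b,\qquad\sigma_b^2\mathcal E(\psi_b)\le\gamma^2t_b .$$
In particular $D^2:=\sum_b\sigma_b^2\psi_b'^2$ satisfies $\int D^2\le CK$.

**Blocks of ancestors.** Set $s_i=\lfloor q^{-s_{i-1}/3}\rfloor$, where $s_0$ is a universal integer so large that $s_i\ge2s_{i-1}$ for all $i$. This sequence grows like a tower. So $s_J$ exceeds the number of cells for some $1\le J\le C\log^*n$.

For $1\le i\le J$, the $i$th *block* of $a$ consists of the existing cells $\pi^l(a)$ with $s_{i-1}<l\le s_i$. Let $F_{a,i}=(\sigma_b\psi_b)_b$, with $b$ ranging over this block. Let $\Pi_{a,i}$ be the projection onto the top $r$ eigenvectors of $M_{F_{a,i}}(S_a)$, or the identity if the block has fewer than $r$ cells.

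The block is determined by its first element $b=\pi^{s_{i-1}+1}(a)$, and $F_{a,i}$ is harmonic in the children of $b$. Lemma 6 gives
$$\sum_a\int_{S_a}|(I-\Pi_{a,i})F_{a,i}'|^2\le Cq^{s_{i-1}}\sum_b\sum_{0\le l<s_i}\int_{S_b}\sigma_{\pi^l(b)}^2\,\psi_{\pi^l(b)}'^{\,2}\le Cq^{s_{i-1}}s_iK .$$
The last step uses that the $S_b$ are disjoint when $l$ and $\pi^l(b)$ are fixed. Thus the function
$$H^2:=\sum_a\mathbf 1_{S_a}\sum_i2^is_i\,|(I-\Pi_{a,i})F'_{a,i}|^2$$
satisfies $\int H^2\le CK\sum_i2^iq^{s_{i-1}/3}\le CK$.

**The stopping rule.** Let $(g_a)$ be independent standard Gaussian variables. From the roots downwards, define
$$\chi_a=\mathbf 1\Big\{\sum_i|\Pi_{a,i}\,\eta^{a,i}|^2\le2rJ\Big\},\qquad\eta_a=\chi_a\operatorname{sign}g_a,$$
where $\eta^{a,i}$ lists the $\eta_b$ in the $i$th block of $a$. The $\eta_b$ are orthogonal and bounded by one. So the sum in braces has mean at most $rJ$, and $\mathbb E\chi_a\ge1/2$. Set
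$$f=\sum_a\eta_a\sigma_a\psi_a .$$

**The gradient bound.** Fix an outcome and a point $x$ outside a finite exceptional set. If $f'(x)\neq 0$, let $a$ be the cell of highest level with $\eta_a\psi_a'(x)\ne0$. Then $x\in S_a$ and $\chi_a=1$. Only $a$ and its active ancestors contribute to $f'(x)$. Split each block along $\Pi_{a,i}$, and use $|\eta^{a,i}|\le\sqrt{s_i}$. At $x$ we obtain
$$|f'|\le\sqrt{s_0+1}\,D+\sqrt{2rJ}\,D+\sum_i\sqrt{s_i}\,|(I-\Pi_{a,i})F_{a,i}'|\le C\sqrt J\,D+H .$$
The last expression is deterministic. Hence $\sum_ew_e\operatorname{ess\,sup}|\nabla_ef|^2\le CJK$.

**The correlation.** Let $\mathsf T$ be the operator into $L^2(Q)$ with columns $(\mathbb E\chi_a)\sigma_a\psi_a$. Let $\mathsf T_0$ be its projection onto $L_0^2(Q)$, with polar decomposition $\mathsf T_0=O|\mathsf T_0|$. Since $O$ is a partial isometry, there is a standard Gaussian $\xi$ in $L^2_0(Q)$ with $\mathbb E[\xi\mid g]=Og$.

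Changing the sign of $g_a$ shows that $\mathbb E[g_b\eta_a]=0$ for $b\ne a$. Also $\mathbb E[g_a\eta_a]=\sqrt{2/\pi}\,\mathbb E\chi_a$. Therefore
$$\mathbb E\langle\xi,f\rangle=\sqrt{2/\pi}\,\operatorname{tr}|\mathsf T_0| .$$

Let $n_t$ be the number of cells of time $t$. Their columns have disjoint supports and, by (9), norms at least $t/(10\gamma)$. So $\mathsf T_0$ has at least $n_t-1$ singular values of at least this size. Integrating the counting function of the singular values gives
$$\operatorname{tr}|\mathsf T_0|\ge\sum_{t\in\mathcal T}\frac t{20\gamma}(n_t-1)\ge cK-C/\lambda_1 .$$

This proves the proposition unless $1/\lambda_1\ge c'K$ for a universal $c'>0$. In that case take instead $f=\lambda_1^{-1}\operatorname{sign}\langle\xi,v_1\rangle\,v_1$, where $v_1$ is a unit eigenfunction for $\lambda_1$. Its correlation is $\sqrt{2/\pi}/\lambda_1$, and $\sum w_e\operatorname{ess\,sup}|\nabla_ef|^2=1/\lambda_1\le K$. ∎

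### 6.5. Proof of Theorem 2

A *weighted space* is a finite metric space $(Z,\rho)$ with a root $o$ and weights $a_z\ge0$, not all zero, with $a_o=0$. Put $\ell_z=a_z(\delta_z-\delta_o)$. Let $G(Z)=\mathbb E\|\sum g_z\ell_z\|_*$, and let $\Phi(Z)$ be the common value in Lemma 1 for these forms. As in Lemma 2, $\vartheta(Z):=G(Z)/\Phi(Z)\le1$.

The *complexity* of $Z$ is the largest of three numbers: $|Z|$, the ratio of the extreme nonzero distances, and the ratio of the extreme nonzero weights.

**Lemma 7.** *If $Z$ has complexity $\nu$ and $\vartheta(Z)=\vartheta$, there is a weighted space $Z^+$ of complexity at most $\exp(\nu^C)$ with $\vartheta(Z^+)\le\vartheta-c\vartheta^3$.*

We place small copies of $Z$ across a recursively branching line. A function that correlates with the noise on the early copies must acquire a slope along the line. By Pythagoras' theorem, it then has less slope available on the later copies.

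*Proof.* Scale so that $\operatorname{diam}Z=1$ and $\Phi(Z)=1$. Then $\max_za_z\rho(z,o)\le1\le\sum_za_z\rho(z,o)$. So $a_z\le\nu$ and $\vartheta\ge1/(2\nu)$.

Average a nearly optimal network of cost one with the network of cost one for which $w_e\rho_e^2$ is constant. This gives $w$ such that $\mu_e=w_e\rho_e^2$ is a probability on edges, $\mu_e\ge\nu^{-2}$, and $\sum_z\|\ell_z\|_w^2\le4$.

*Paths.* Let $B$ be the span of the $\delta_z-\delta_o$ with the norm $\|\cdot\|_*$, and identify $z$ with $\delta_z-\delta_o$. Define piecewise affine paths $[0,1]\to B$ as follows.

- The path $\omega_z$ has nodes $(0,0),(\frac14,z),(\frac34,z),(1,0)$.
- For $e=(z,z')$, let $y_e$ be the dyadic number in $(\rho_e^2/16,\rho_e^2/8]$. The path $\omega_e$ has nodes $(0,0),(\frac14,z'),(\frac12-y_e,z'),(\frac12,z),(\frac34,z),(1,0)$.

Each path satisfies $\int_0^1\|\omega'\|_*^2\le24$ and $\|\omega'\|_*\le16\nu$. A *random path* is obtained by drawing $e=(z,z')$ from $\mu$, and then one of $\omega_e,\omega_z,\omega_{z'}$ uniformly. Each path has probability at least $1/(3\nu^2)$.

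*The space.* Let $T\ge16\nu^2$ be a power of two, let $\beta=(24T)^{-1/2}$, and let $N$ be a positive integer. We work in an $\ell_2$-sum of $\mathbb R$ and copies of $B$, whose norm we write $\|\cdot\|$.

A segment $s$ of generation $k$ joins $x_s$ to $x_s+T^{-k}v_s$. Generation zero is $[0,1]\subset\mathbb R$. Give each segment $s$ of generation $k<T$ its own copies $B_{s,1},\dots,B_{s,N}$ of $B$, and put
$$\iota_{s,i}(y,b)=x_s+T^{-k}(yv_s+\beta b),\qquad b\in B_{s,i}.$$
For every $i$ and every path $\omega$, cut the curve $y\mapsto\iota_{s,i}(y,\omega(y))$ at the multiples of $1/T$. The pieces are the children of $s$. Their directions are $v_s+\beta\omega'$.

Descend at random through the generations, choosing $i$ uniformly, a random path, and a uniform piece. Write $\mathbf A$ for the average over this descent, and $m_s$ for the probability of visiting $s$.

Let $Z^+$ be the set of all endpoints, rooted at $0$. For $s$ of generation $k<T$ and $z\ne o$, give $\iota_{s,i}(\frac12,z)$ the weight
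$$\frac{a_zm_sT^k}{\beta NT}.$$
These points are distinct. All other points have weight zero.

An optimal map $F$ for $Z$ in Lemma 1, with $F(o)=0$, extends to a linear contraction on $B$. Applying it to each summand $B_{s,i}$ defines a 1-Lipschitz map from $Z^+$ to a Euclidean space. This map shows that
$$\Phi(Z^+)\ge\sum_{s,i}\frac{m_s}{NT}=1.$$

Along the descent, $\Lambda_k^2:=\|v_s\|^2$ is $1$ plus a sum of $k$ independent copies of $\beta^2\|\omega'\|_*^2$. So $\Lambda_k\le4\nu$, $\mathbf A\Lambda_k^2\le2$, and the variance of $\Lambda_k^2$ is at most $C\nu^2/T$. Since $y\le(y-2)^2$ for $y\ge4$,
$$\mathbf A\big[\Lambda_k^2\mathbf 1_{\Lambda_k>2}\big]\le C\nu^2/T.\tag{16}$$

*The Gaussian average.* Let $f$, with $f(0)=0$, be a measurably chosen maximizer in the definition of $G(Z^+)$. Set
$$f_{s,i}(z)=\beta^{-1}T^kf\big(\iota_{s,i}(\tfrac12,z)\big),\qquad\xi_{s,i}=\sum_zg_{s,i,z}\,\ell_z .$$
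Each $f_{s,i}$ is 1-Lipschitz on $Z$. Let $G_k=\mathbb E\,\mathbf A\,\xi_{s,i}(f_{s,i})$, where $(s,i)$ is the pair visited at generation $k$.

The value $f_{s,i}(o)$ does not depend on $i$ and is at most $4\nu T^T/\beta$ in absolute value. Averaging the $N$ independent Gaussian coefficients of this value gives
$$G(Z^+)\le\frac1T\sum_{k<T}G_k+C\nu^3T^{T+1}N^{-1/2}.\tag{17}$$

Along the descent, the slopes $X_k=T^k\big(f(x_s+T^{-k}v_s)-f(x_s)\big)$ form a martingale for each fixed $f$, and $|X_k|\le\Lambda_k$. Put $x_k=\mathbb E\mathbf AX_k^2$. This sequence is nondecreasing and bounded by $2$. Write $x=x_{T/2}$.

Fix $(s,i)$, and put $\varphi=T^kf\circ\iota_{s,i}$. Let $V(\omega)$ be the mean of $(X_{k+1}-X_k)^2$ over the pieces of $\omega$. Let $V_{s,i}$ be its mean over a random path, so that $\mathbb E\mathbf AV_{s,i}=x_{k+1}-x_k$. For multiples $y,y'$ of $1/T$, Cauchy–Schwarz gives
$$\big|\varphi(y',\omega(y'))-\varphi(y,\omega(y))-X_k(y'-y)\big|\le\sqrt{|y'-y|\,V(\omega)}.\tag{18}$$

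*Early generations.* For $e=(z,z')$, apply (18) to $\omega_e$ and $\omega_{z'}$ on $[\frac12-y_e,\frac12]$, and subtract. This gives
$$\beta^2(\nabla_ef_{s,i})^2\le2y_e\big(V(\omega_e)+V(\omega_{z'})\big).$$
Hence $\sum_ew_e(\nabla_ef_{s,i})^2\le18TV_{s,i}$. Since $\mathbb E\|\xi_{s,i}\|_w^2\le4$, we get $G_k\le\sqrt{72T(x_{k+1}-x_k)}$. Also $G_k\le\vartheta$. Therefore
$$\frac1T\sum_{k<T/2}G_k\le\min\{\vartheta/2,\ 6\sqrt x\}.\tag{19}$$

*Late generations.* Suppose that $\Lambda_k\le2$. For $z\ne z'$, put $D=\beta\rho(z,z')\in[\beta/\nu,1/4]$. Choose a multiple $h$ of $1/T$ with $|h|\le D$ and $|h-DX_k/4|\le1/T$. Compare both $\varphi(\frac12,z)$ and $\varphi(\frac12,z')$ with $\varphi(\frac12+h,z)$, using (18) for the first and the Lipschitz condition for the second:
$$\varphi(\tfrac12,z)-\varphi(\tfrac12,z')\le\sqrt{D^2+4h^2}-X_kh+\sqrt{D\,V(\omega_z)} .$$
Divide by $D$ and use $\sqrt{1+4y^2}\le1+2y^2$. Whether or not $\Lambda_k\le2$, it follows that the Lipschitz constant of $f_{s,i}$ is at most
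$$\Big(1-\tfrac18X_k^2\mathbf 1_{\Lambda_k\le2}\Big)+\Big(48\nu^2/T+\sqrt{3\nu^3V_{s,i}/\beta}\Big).$$

The first bracket lies in $[0,1]$ and does not depend on $i$. The variables $\|\xi_{s,i}\|_*$ are independent, with mean $\vartheta$ and second moment at most $4$. Their average over $i$ is thus within $2/\sqrt N$ of $\vartheta$ in $L^1$. The mean square of the second bracket, averaged over $k$, is at most $C\nu^4T^{-1/2}$, because $\sum_k(x_{k+1}-x_k)\le2$. Using (16), and $x_k\ge x$ for $k\ge T/2$, we obtain
$$\frac1T\sum_{T/2\le k<T}G_k\le\frac\vartheta2\Big(1-\frac x8\Big)+C\nu^2T^{-1/4}+CN^{-1/2}.\tag{20}$$

*Conclusion.* If $x\le\vartheta^2/576$, the main terms of (19) and (20) sum to at most $3\vartheta/4$. Otherwise they sum to at most $\vartheta-\vartheta^3/9216$. Since $\vartheta\ge1/(2\nu)$, we can choose $T\le\nu^C$ and $N\le T^{CT}$ so that the errors in (17) and (20) total at most $\vartheta^3/20000$. Thus $\vartheta(Z^+)\le\vartheta-c\vartheta^3$.

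It remains to bound the complexity. There are at most $2(N\nu^2T)^T$ points, and $m_s\ge(3\nu^2NT)^{-T}$. The diameter is at most $8\nu$. The real coordinate of a point lies in $T^{-T}\mathbb Z$, and each other coordinate is $\beta T^{-T}$ times an integer combination of points of $Z$. Distinct points are therefore at distance at least $\beta T^{-T}/\nu$. The complexity is at most $\exp(\nu^C)$. ∎

We can now prove Theorem 2. For bounded $n$, any nondegenerate $P$ will do, by the upper bound of Theorem 1.

For large $n$, start from a two-point space and iterate Lemma 7. Each step increases $\vartheta^{-2}$ by at least a universal constant, and increases the $\log^*$ of the complexity by at most a universal constant. We obtain a weighted space $Z$ of complexity $\nu\le n^{1/9}$ with $\vartheta(Z)\le C/\sqrt{\log^*n}$.

Scale so that $\operatorname{diam}Z=1$ and $\sum a_z^2=1/2$, and set
$$P=\tfrac12\delta_o+\sum_za_z^2\delta_z .$$
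Every atom of $P$ has mass at least $1/(2\nu^3)$. So $\mathbb E\max_z|P_n(z)/P(z)-1|\le(2\nu^4/n)^{1/2}\le1$, the maximum being over the atoms. Gaussian symmetrization and the contraction principle give
$$\sqrt n\,\Delta_n(P)\le\sqrt{2\pi}\;\mathbb E\Big\|\sum_zg_z\sqrt{P_n(z)}\,(\delta_z-\delta_o)\Big\|_*\le4G(Z).$$

Finally, let $Q$ be any probability on $Z$.

If $Q(z)<P(z)/2$ for some $z$, then $W(P,Q)\ge1/(4\nu^4)\ge\Phi(Z)/(4\sqrt n)$, because $\Phi(Z)\le\sum a_z\le\sqrt\nu$.

Otherwise $Q\ge P/2$, and every network on the support of $Q$ satisfies $K_Q(w)\ge\frac18\sum_za_z^2R_w(z,o)$. An optimal map $F$ for $Z$ remains 1-Lipschitz on this support. Lemma 1 therefore gives $\Phi(Q)\ge\Phi(Z)/\sqrt8$.

In both cases $W(P,Q)+\Phi(Q)/\sqrt n\ge\Phi(Z)/(4\sqrt n)$. Hence $\Delta_n(P)\le16\,\vartheta(Z)\,\Psi_n(P)$, which proves the theorem. ∎
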